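# The largest gain of self-triggering for linear discrete-time systems with local and global constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much more disturbance a family of $M$ stabilizable linear discrete-time systems can tolerate when a periodic clock is replaced by a common self-triggered or event-triggered clock. The local and global constraints are polytopic, the disturbance sets are symmetric polytopes, and inputs are open loop between samples. The periodic scheme has period $h\ge2$, the triggered scheme has worst-case average sampling interval at least $\tau$, and $N$ is a recovery time of the undisturbed network. For $\tau\ge2h$, the largest ratio of tolerable disturbance bounds, over networks of any state dimension, is of order $1+\ln(N/h)/\ln(\tau/h)$. If $\tau/h\to\infty$ and this quotient of logarithms tends to a finite $a$ that is not a positive integer, the largest ratio tends to exactly $\lfloor a\rfloor+1$. Identical subsystems with one scalar global constraint attain both laws, for every $M$. For identical subsystems with local constraints only and $\tau\ge32h$, the same laws hold with $M\tau$ in place of $\tau$ in the quotient.

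## 1. Introduction

Consider $M$ disturbed subsystems

$$x^i(t+1)=A^ix^i(t)+B^iu^i(t)+w^i(t),\tag{1}$$

$$x^i(t)\in\mathcal X^i,\quad u^i(t)\in\mathcal U^i,\quad w^i(t)\in\rho\mathcal W^i,\qquad i=1,\dots,M,\tag{2}$$

tied together by the global constraint

$$\sum_{i=1}^M\big(\Psi_x^ix^i(t)+\Psi_u^iu^i(t)\big)\le\mathbf 1_p.\tag{3}$$

The number $\rho$ measures the size of the disturbance.

Li, Ma and Xu (2020) proposed a robust self-triggered distributed model predictive control (DMPC) scheme for (1)–(3). It combines the dual decomposition of Wang and Ong (2017) with the triggering rule of Dai et al. (2019). All subsystems share one clock, which fires at the earliest time that any of them requests. The aim is to enforce the constraints with fewer samples, and the guarantees are sufficient conditions on the disturbance bound. This leaves the underlying question open. How much robustness can such a clock buy over periodic sampling, and does the benefit survive in a large network?

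Many designs enforce hard constraints under adaptive sampling (Brunner et al., 2016; Gao et al., 2019; Schutz et al., 2026). Comparisons with the *best* periodic controller have concerned quadratic criteria. Triggering helps under stochastic noise (Åström & Bernhardsson, 2002), although a level-triggered consensus rule loses to periodic sampling when there are many agents (Meister et al., 2023). The closest result is that of Antunes and Hespanha (2023). Under regularity assumptions, they show that event triggering cannot improve both the $\ell_2$ gain and the rate of optimal periodic control. For static linear problems on symmetric convex sets, adaptive measurements gain at most a factor of two (Gal & Micchelli, 1980). To my knowledge, no corresponding result was available for control under hard constraints.

The contributions, under assumptions (A1) and (A2) of Section 2, are as follows.

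1) **A bound on all triggered schemes with a common clock.** If $\tau/h$ is bounded below by a number greater than one, the gain in $\rho$ is $O(\ln(N/h))$. The constant is independent of $M$, $p$ and the state dimension. The scheme may be nonlinear, centralized and event-triggered.

2) **A matching self-triggered scheme.** The gain is unbounded, even against a periodic scheme that samples far more often. As $\tau/h\to\infty$, the largest gain becomes a staircase: each further factor $\tau/h$ in $N$ adds exactly one unit.

3) **A separation between local and global constraints.** With one scalar global constraint, the full gain is available for every $M$. For identical subsystems with local constraints only and open-loop inputs between samples, each unit of gain costs a factor $M\tau/h$ in $N$.

Section 2 fixes the model and gives a dual certificate. Section 3 constructs the two schemes. Section 4 proves the main results, Section 5 gives examples, and Section 6 concludes.

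**Notation.** Symbols without superscripts are stacked over the subsystems, and $y=(x,u)$. The set of $y$ satisfying the state and input constraints in (2) and (3) is $\mathcal Y$. *Block* $k$ consists of the times $kh,\dots,kh+h-1$, and $\mathbf w_k$ collects its disturbances. Put $|\pi|_*=\max_{\mathbf w\in\mathcal W^h}\langle\pi,\mathbf w\rangle$ and $\theta=h/\tau$. The sign $\asymp$ means equality up to absolute constant factors.

Two technical proofs are deferred to the appendices.

## 2. Preliminaries and properties of sampled schemes

The following assumptions hold throughout.

(A1) Each pair $(A^i,B^i)$ is stabilizable.

(A2) $\mathcal X^i$ and $\mathcal U^i$ are bounded polytopes with the origin in their interiors. $\mathcal W^i=-\mathcal W^i$ is a bounded polytope, possibly of lower dimension.

In particular, $|\cdot|_*$ is a seminorm.

**Definition 2.1.** A *scheme* consists of an initial state and deterministic rules for sampling and control. Time $0$ is a sampling instant. Whether $t$ is one may depend arbitrarily on $w(0),\dots,w(t-1)$. Let $t'$ be the latest sampling instant with $t'\le t$.

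- In *open-loop mode*, $u(t)$ is a function of $t$, $t'$ and $w(0),\dots,w(t'-1)$.
- In *local-feedback mode*, $u^i(t)$ may also depend on $w^i(t'),\dots,w^i(t-1)$.

A scheme is *self-triggered* if it fixes each sampling instant at the preceding one. It is a *timetable* if its sampling instants do not depend on the disturbance. It is *periodic* if they are the multiples of $h$.

Past states and past disturbances carry the same information, so this includes state-based rules. A scheme *tolerates* $\rho$ if $y(t)\in\mathcal Y$ for all $t$ and all disturbances in $\rho\mathcal W$. It has *average interval* $\tau$ if, for every such disturbance, its sampling instants have upper density at most $1/\tau$.

Let $\rho_{\rm trig}(\tau)$ be the supremum of the values tolerated by schemes with average interval $\tau$. Let $\rho_{\rm per}(h)$ be the supremum for periodic schemes in the same mode.

**Definition 2.2.** A number $N\ge2h$ is a *recovery time* if there are $c_j\ge0$ with $h\sum_{j\ge0}c_j\le N$ such that every state in $\mathcal X-\mathcal X$ starts an undisturbed trajectory with $y(t)\in c_j\mathcal Y$ throughout each block $j$.

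By (A1) and (A2), these states can be regulated with $y(t)\in C2^{-\lfloor t/H\rfloor}\mathcal Y$ for some $C,H\ge1$. Then $N=2C(H+h)$ is a recovery time. Remark 4.6 relates it to the prediction horizon.

**Definition 2.3.** In open-loop mode, $\Gamma_M(N,\tau,h)$ is the least $\Gamma$ such that $\rho_{\rm trig}(\tau)\le\Gamma\rho_{\rm per}(h)$ for all networks of $M$ subsystems with recovery time $N$. The gain $\Gamma_M^{\rm loc}(N,\tau,h)$ is defined in the same way for $M$ identical subsystems without (3).

The *window problem* $\mathbb P_T(\gamma)$ asks for a periodic scheme, including its initial state, that keeps $y(t)\in\mathcal Y$ for $t<Th$ under all disturbances in $\gamma^{-1}\mathcal W$. It is a linear program on a tree of vertex scenarios, as in Scokaert and Mayne (1998). Its dual has the martingale form familiar from Rockafellar and Wets (1976).

Let $\Omega$ be the finite set of sequences $\omega=(\omega^i(t))_{t<Th}$ in which each $\omega^i(t)$ is a vertex of $\mathcal W^i$. A *node* of depth $j\in\{0,\dots,T-1\}$ is a history of $\omega$ before block $j$. These nodes generate a $\sigma$-field $\mathcal F_j$. For $t$ in block $j$, define:

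- $\mathcal F_w^i(t)$, generated by $\mathcal F_j$ and $\omega^i(t)$;
- $\mathcal F_u^i(t)$, equal to $\mathcal F_j$ in open-loop mode, and generated by $\mathcal F_j$ and $\omega^i(jh),\dots,\omega^i(t-1)$ in local-feedback mode.

Along solutions of (1), a linear functional $\lambda$ of $\mathbf y=(y(t))_{t<Th}$ expands as

$$\langle\lambda,\mathbf y\rangle=\langle\lambda_x,x(0)\rangle+\sum_{i,t}\big(\langle\lambda_u^i(t),u^i(t)\rangle+\langle\lambda_w^i(t),w^i(t)\rangle\big),\tag{4}$$

with coefficients linear in $\lambda$.

**Lemma 2.4 (Certificate).** *If $\mathbb P_T(\gamma)$ is infeasible, there are a probability $\Pr$ with full support on $\Omega$ and a random functional $\lambda$ such that*

$$\mathbb E\max_{\mathbf y\in\mathcal Y^{Th}}\langle\lambda,\mathbf y\rangle\le1,\qquad\mathbb E\lambda_x=0,\qquad\mathbb E[\lambda_u^i(t)\mid\mathcal F_u^i(t)]=0.\tag{5}$$

*Moreover, let $\pi_j$ stack the vectors $\mathbb E[\lambda_w^i(t)\mid\mathcal F_w^i(t)]$ over all $i$ and all $t$ in block $j$. Put $v_j=\mathbb E[\,|\pi_j|_*\mid\mathcal F_j]$. Then*

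$$J:=\sum_{j<T}\mathbb Ev_j>\gamma,\qquad v_j\le2J\ \text{ at every node}.\tag{6}$$

The proof is in Appendix A. One result from combinatorics is also needed.

**Lemma 2.5** (Kleitman, 1970; see Bollobás, 1986). *Let $\xi_1,\dots,\xi_n$ be vectors of norm at least $s>0$ in a normed space. A family of subsets of $\{1,\dots,n\}$ whose subset sums are pairwise at distance less than $s$ has at most $\binom n{\lfloor n/2\rfloor}$ members.*

## 3. Periodic and self-triggered schemes for the coupled system

### 3.1. A periodic scheme built from windows

Let $0<\varepsilon\le1/2$ and

$$T=\lceil N/(\varepsilon h)\rceil+1\le2N/(\varepsilon h).\tag{7}$$

Suppose $\mathbb P_T(\gamma)$ has a solution, with initial state $x^0$.

> **Algorithm 1. Periodic scheme**
>
> 1. Start $T-1$ virtual copies of the network, called windows, at $x^0$. Run each under the solution of $\mathbb P_T(\gamma)$ with disturbance $w/(1-\varepsilon)$.
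> 2. At time $kh$, $k\ge1$, restart window number $k$ modulo $T-1$ from $x^0$. Launch a recovery trajectory, as in Definition 2.2, from its old state minus $x^0$.
> 3. Apply $(1-\varepsilon)/(T-1)$ times the sum of the inputs of all windows and recovery trajectories.

**Lemma 3.1.** *From the initial state $(1-\varepsilon)x^0$, Algorithm 1 is a periodic scheme that tolerates $(1-\varepsilon)/\gamma$.*

*Proof.* Every input uses only information allowed in the given mode. The virtual states, summed with the weight in step 3, do not jump at restarts and satisfy (1). They therefore give the true state.

No window runs for more than $T-1$ blocks, so each recovery starts in $\mathcal X-\mathcal X$. At any time there is at most one recovery trajectory of each age. Hence

$$y(t)\in\Big(1-\varepsilon+\frac1{T-1}\sum_jc_j\Big)\mathcal Y\subseteq\mathcal Y.\qquad\square$$

### 3.2. A network in which triggering pays

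Fix $h\ge2$, $\tau\ge h$, an integer $\kappa\ge2$ and $0<\eta\le1$. The network has a *coupled version*, for which $R=1$, and a *local version*, for which $R=M$. Put

$$d=\lfloor h/2\rfloor,\quad g=\lceil2\tau/h\rceil,\quad D=gh,\quad q=\Big\lceil\frac{2R\tau}{\eta d}\Big\rceil+1\le\frac{8R\tau}{\eta h}.\tag{8}$$

Going through the positive integers, skip $g$ of them and take the next $q^j$ as $\mathcal I_j$, successively for $j=0,\dots,\kappa-1$. The *lags of level $j$* are

$$\mathcal L_j=\{mh+l:\ m\in\mathcal I_j,\ 0\le l<d\}.$$

Each $r\in\mathcal L_j$ has weight $\alpha_r=1/(dq^j)$, so every level has total weight one.

The $M$ subsystems are identical, and the superscript is dropped where possible. Each has a scalar state $b$ and, for every lag $r$, a delay line $x_{r,1},\dots,x_{r,r}$:

$$b^+=u_b,\qquad x_{r,1}^+=w_r,\qquad x_{r,d+1}^+=x_{r,d}-u_r,\qquad x_{r,m+1}^+=x_{r,m}\quad(m\ne d).$$

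The disturbance set is $\{\sum_r|w_r|\le1\}$. The *load* is $\ell=\sum_r\alpha_r|x_{r,r}|$. The local constraints are

$$|x_{r,m}|\le1,\quad|u_r|\le1,\quad|b|\le\kappa,\quad|u_b|\le\kappa,\quad\ell\le1+b.$$

Thus a subsystem owns one unit of capacity and imports $b$. The coupled version adds the scalar global constraint $\sum_ib^i/(\eta M)\le1$. The local version instead adds $b^i\le\eta$ for each $i$. Since $A^i$ is nilpotent, (A1) holds, and (A2) is clear.

Define the *residual* $e_r(t)=w_r(t)-u_r(t+d)$. From the zero initial state, with earlier residuals set to zero, the load at a *deadline* $s$ is

$$\ell(s)=\sum_r\alpha_r|e_r(s-r)|.\tag{9}$$

From any other initial state, (9) holds for large $s$. Call $t$ *covered* if a sample is taken in $[t+1,t+d]$. In that case $w_r(t)$ can be read from the sampled state in time to cancel it.

### 3.3. The self-triggered algorithm

The disturbances of high levels reach a given deadline first. The algorithm treats them as a warning and then samples to cancel the lower levels.

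For $1\le j<\kappa$, let $\ell^i_{s,j}$ be the part of (9) coming from levels $j,\dots,\kappa-1$. Let $t(s,j)$ be the first nonnegative multiple of $D$ that is at least $s-\min\mathcal L_j+d+1$.

> **Algorithm 2. Self-triggered scheme, started at the origin**
>
> 1. Sample at every multiple of $D$.
> 2. At time $t(s,j)$, compute the average of $\ell^i_{s,j}$ over $i$ in the coupled version, or its maximum in the local version. If this exceeds $\eta$ and $s$ is not yet flagged, *flag $s$ at level $j$*.
> 3. When $s$ is flagged at level $j$, schedule samples at $s-mh+1$ for all $m\in\mathcal I_0\cup\dots\cup\mathcal I_{j-1}$.
> 4. Apply $u_r(t+d)=w_r(t)$ if $t\ge0$ is covered, and zero otherwise. Apply $u_b(s-1)=\ell(s)-1$.

**Lemma 3.2.** *Algorithm 2 is a self-triggered scheme in open-loop mode. It tolerates $\rho=1$ and takes at most $1+t/\tau$ samples in $[0,t]$.*

*Proof.* **Causality.** The residual $e_r(s-r)$ is stored in the state from time $s-r+d+1$ to time $s$. So $\ell^i_{s,j}$ is known at $t(s,j)$. Nothing is flagged at time $0$, and

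$$\min\mathcal L_j-\max\mathcal L_{j-1}=D+h-d+1>D+d.$$

Hence all samples scheduled in step 3 lie in the future. Every lag is at least $D+h\ge D+d+1$, so $\ell(s)$ is known at the last sample before $s$.

**Constraints.** Each residual equals either zero or the disturbance. The box constraints therefore hold, and each level contributes at most one to a load.

If $s$ is never flagged, its positive levels contribute at most $\eta$. If $s$ is flagged at level $j$, its higher levels contribute at most $\eta$, and step 3 covers all its lower levels. In both cases the average load, or the maximum load in the local version, is at most $1+\eta$. Since $b^i=\ell^i-1$, all constraints hold.

**Rate.** For $s$ flagged at level $j$, put

$$a_s=\frac1M\sum_i\sum_{r\in\mathcal L_j\cup\dots\cup\mathcal L_{\kappa-1}}|w_r^i(s-r)|.$$

The flag implies $\eta<Ra_s/(dq^j)$. The number of samples it schedules is at most

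$$\frac{q^j}{q-1}\le\frac{Ra_s}{\eta d(q-1)}\le\frac{a_s}{2\tau}.$$

Each pair of a lag and a disturbance time belongs to exactly one deadline. So the $a_s$ of deadlines flagged by time $t$ sum to at most $t$. Step 1 adds at most $1+t/(2\tau)$ samples. $\square$

## 4. Main properties of triggered schemes

The upper bound comes from running many time-shifted copies of a certificate against a triggered scheme. The scheme can answer only a fraction $\theta$ of the blocks by sampling. This limits the value that the certificate can hold at each scale.

Two cases are treated together. For $R=1$, the network is arbitrary and the certificate belongs to the whole network. For $R=M$, the subsystems are identical, (3) is absent, and the certificate belongs to one subsystem.

For a finite multiset $\Pi$ of nodes, define

$$F(\Pi)=\mathbb E\Big|\sum_{n\in\Pi}\xi_n\Big|_*.$$

The summands are independent, and for a node $n$ of depth $j$, $\xi_n$ has the conditional law of $\pi_j$ given $n$. Thus $F(\{n\})$ is the value $v(n)$ of $v_j$ at $n$. Let $\Pi_\nu$ contain each node $n$ with an independent Poisson multiplicity of mean $\nu\Pr(n)$.

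**Lemma 4.1 (Superposition inequality).** *Suppose a scheme with average interval $\tau$ tolerates $\rho=1$. Take any certificate satisfying (5), and let $V^1,\dots,V^R$ be independent copies of $F(\Pi_\nu)$. For all $\nu,\sigma>0$,*

$$\mathbb E\min(V^1+\dots+V^R,\sigma)\le R\nu+2\theta\sigma,\tag{10}$$

$$\mathbb E\min(V^1+\dots+V^R,\sigma)\le2R\nu+\theta\sigma.\tag{11}$$

*Proof.* Take first $R=1$. At the start of each block, launch an independent Poisson number, of mean $\nu$, of independent copies of $(\omega,\lambda)$. Shift each copy in time to begin at its launch. It is then active for $T$ blocks. The copies are auxiliary randomness, and their entries are not themselves applied to the plant.

Let $\mathcal G_k$ be generated by the launch numbers up to block $k$ and by all entries of copies that belong to earlier blocks. Let $P_k$ be the sum of the current vectors $\pi_j$ of the active copies. Put

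$$\bar P_k=\mathbb E[P_k\mid\mathcal G_k],\qquad V_k=\mathbb E[\,|P_k|_*\mid\mathcal G_k].$$

For $k\ge T-1$, the current nodes of the active copies have the law of $\Pi_\nu$. Hence $V_k$ has the law of $F(\Pi_\nu)$.

Given the earlier disturbances, call $\mathbf w\in\mathcal W^h$ *silent* if applying it in block $k$ causes no sample at $kh+1,\dots,kh+h-1$. Let $\chi_k$ indicate that the applied block is not silent. Let $\mathbf w^*(P)$ maximize $\langle P,\cdot\rangle$ over $\mathcal W^h$, chosen separately for each component $(i,t)$.

As in Antunes and Hespanha (2023), the disturbance is selected by testing the sampling rule in advance. All $\sigma$-fields here come from countable partitions, so the selections are measurable.

*Rule I.* Put $\zeta=\min(1,\sigma/V_k)$, with $\zeta=1$ if $V_k=0$. If $\zeta\mathcal W^h$ contains a nonsilent element, apply one, chosen using $\mathcal G_k$ only. Its inner product with $\bar P_k$ is at least $-\zeta V_k\ge-\sigma$. Otherwise apply $\zeta\mathbf w^*(P_k)$, which is silent. In both cases,

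$$\mathbb E[\langle P_k,\mathbf w_k\rangle+2\sigma\chi_k\mid\mathcal G_k]\ge\min(V_k,\sigma).\tag{12}$$

*Rule II.* If some nonsilent $\mathbf w\in\mathcal W^h$ has $\langle\bar P_k,\mathbf w\rangle\ge0$, apply one, chosen using $\mathcal G_k$ only. Otherwise apply $\frac12(\mathbf w^*(\bar P_k)+\mathbf w^*(P_k))$. By symmetry of $\mathcal W$, this has nonnegative inner product with $\bar P_k$, so it is silent. Its conditional mean inner product with $P_k$ is $(|\bar P_k|_*+V_k)/2$. In both cases,

$$\mathbb E[2\langle P_k,\mathbf w_k\rangle+\sigma\chi_k\mid\mathcal G_k]\ge\min(V_k,\sigma).\tag{13}$$

Use one of the two rules for all blocks. For $t$ in block $k$, let $\mathcal G_w^i(t)$ be $\mathcal G_k$ enlarged by the fields $\mathcal F_w^i(t)$ of the active copies. Define $\mathcal G_u^i(t)$ likewise.

Then $x(kh)$ is $\mathcal G_k$-measurable, and $w^i(t)$ is $\mathcal G_w^i(t)$-measurable. Also, $u^i(t)$ is $\mathcal G_u^i(t)$-measurable. Indeed, $\mathcal G_k$ determines which branch of the rule is used. In the first branch it determines the whole block. In the second, no sample is taken inside the block, so the only new information is that allowed by local feedback.

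Apply (4) to a copy launched in block $a$, and condition on $\mathcal G_a$. The copies are independent, so conditioning this copy's $\lambda$ on one of the fields $\mathcal G$ is the same as conditioning it on its own field $\mathcal F$. By (5), the state and input terms vanish. The trajectory lies in $\mathcal Y^{Th}$, and therefore

$$\mathbb E\Big[\sum_{j<T}\langle\pi_j,\mathbf w_{a+j}\rangle\Bigm|\mathcal G_a\Big]\le1.$$

Sum over the copies launched before block $K$. Terms from blocks $k\ge K$ have bounded total expectation, so

$$\sum_{k<K}\mathbb E\langle P_k,\mathbf w_k\rangle\le K\nu+O(1).$$

On every path, $\limsup_K K^{-1}\sum_{k<K}\chi_k\le\theta$. The reverse Fatou lemma gives the same bound for the expectations. Averaging (12) or (13) over $k<K$ now gives (10) or (11).

For $R=M$, attach an independent family of copies to each subsystem and stack the resulting vectors $P_k^i$. Then $|P_k|_*=\sum_i|P_k^i|_*$, so $V_k$ is a sum of $M$ independent terms of the required law. The launch rate is $M\nu$, and the rest is unchanged. $\square$

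Arrange the nodes on $[0,T)$ in decreasing order of $v(n)$, giving $n$ an interval of length $\Pr(n)$. Let $f$ equal $v(n)$ on that interval. For a certificate from Lemma 2.4,

$$f\text{ is nonincreasing},\qquad0\le f\le2J,\qquad\int_0^Tf=J.\tag{14}$$

**Lemma 4.2 (Value at one scale).** *Under the hypotheses of Lemma 4.1:*

*(1) If $R=1$ and $\theta<1$, then $f(L)\le16(1-\theta)^{-3}/L$ for $0<L<T$.*

*(2) If $0<\varepsilon\le1/4$, $\theta\le\varepsilon^2/2$ and $\delta=6\theta/(\varepsilon R)$, then $\int_{\delta L}^Lf\le e^{5\varepsilon}$ for $0<L\le T$.*

The proof is in Appendix B.

**Theorem 4.3 (Bound on all triggered schemes).** *Let a network satisfy (A1) and (A2) and have recovery time $N$. The following hold in either mode.*

*(1) If $\tau>h$, then*

$$\rho_{\rm trig}(\tau)\le\frac{64\ln(16N/h)}{(1-h/\tau)^3}\,\rho_{\rm per}(h).$$

*(2) If $0<\varepsilon\le1/4$ and $\tau\ge2h/\varepsilon^2$, then*

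$$\rho_{\rm trig}(\tau)\le e^{8\varepsilon}\left\lceil\frac{\ln\big(4N/(\varepsilon^2h)\big)}{\ln\big(\varepsilon R\tau/(6h)\big)}\right\rceil\rho_{\rm per}(h).$$

*Here $R=1$ is always allowed, and $R=M$ is allowed for identical subsystems without (3).*

*Proof.* Take any scheme with average interval $\tau$ that tolerates some $\rho>0$. Rescale $\mathcal W$ so that $\rho=1$. This does not affect $N$. Choose $T$ by (7), using $\varepsilon=1/2$ for part (1).

If every certificate from Lemma 2.4 has $J\le\gamma$, then $\mathbb P_T(\gamma)$ is feasible. Lemma 3.1 then gives $\rho_{\rm per}(h)\ge(1-\varepsilon)/\gamma$. For $R=M$ this is applied to each subsystem, which inherits the recovery time $N$.

For (1), split the integral in (14) at $1/4$. Lemma 4.2(1) gives

$$J\le J/2+16(1-\theta)^{-3}\ln(4T).$$

Since $T\le4N/h$, one may take $\gamma=32(1-\theta)^{-3}\ln(16N/h)$.

For (2), the interval $[0,\varepsilon/2]$ contributes at most $\varepsilon J$. Since $\delta\le3/4$, the rest can be covered by intervals $[\delta^{m+1}T,\delta^mT]$. Lemma 4.2(2) gives

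$$(1-\varepsilon)J\le e^{5\varepsilon}\left\lceil\frac{\ln(2T/\varepsilon)}{\ln(1/\delta)}\right\rceil.$$

Now use (7) and $(1-\varepsilon)^{-2}\le e^{3\varepsilon}$. $\square$

**Theorem 4.4 (Gain of Algorithm 2).** *Both networks of Section 3.2 have recovery time*

$$N_\kappa=\frac{8\kappa^2h}{\eta}\Big(\frac{8R\tau}{\eta h}\Big)^{\kappa-1}.$$

*In open-loop mode they satisfy $\rho_{\rm trig}(\tau)\ge1$ and $\rho_{\rm per}(h)\le(1+\eta)/\kappa$. A timetable in this mode with upper density $\beta<1/d$ tolerates at most $(1+\eta)/(\kappa(1-d\beta))$.*

*Proof.* Start in $\mathcal X-\mathcal X$ and apply zero input. The delay-line entries have modulus at most $2$, while $\ell\le2\kappa$ and $|b|\le2\kappa$. Thus $y(t)\in(4\kappa/\eta)\mathcal Y$. Since $g\le q$, the state vanishes after

$$1+\kappa g+\sum_{j<\kappa}q^j\le2\kappa q^{\kappa-1}$$

blocks. With (8), this gives $N_\kappa$. Lemma 3.2 gives $\rho_{\rm trig}(\tau)\ge1$.

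Now fix a timetable that tolerates $\rho$, and a large deadline $s$. If $t=s-r$ is uncovered, then $u(t+d)$ depends only on disturbances before $t$. At these times, in chronological order, choose $w_r^i(t)=\pm\rho$ so that $|e_r^i(t)|\ge\rho$. Set all other disturbances to zero. This is admissible because different lags give different times.

The constraints force the average load to be at most $1+\eta$. By (9),

$$\rho\sum_{r:\ s-r\text{ uncovered}}\alpha_r\le1+\eta.\tag{15}$$

For period $h$, take $s\equiv d-1\pmod h$. Every $s-r$ is then congruent to one of $0,\dots,d-1$, and is uncovered because $2d\le h$. The sum in (15) equals $\kappa$.

For a general timetable, covered times have upper density at most $d\beta$. Averaging (15) over $s$ gives $\rho\kappa(1-d\beta)\le1+\eta$. $\square$

**Theorem 4.5 (The largest gain of triggering).** *Let $M\ge1$, $h\ge2$ and $N\ge2h$. The gains of Definition 2.3 have the following properties.*

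*(1) Uniformly in all parameters,*

$$\Gamma_M\asymp1+\frac{\ln(N/h)}{\ln(\tau/h)}\quad(\tau\ge2h),\qquad\Gamma_M^{\rm loc}\asymp1+\frac{\ln(N/h)}{\ln(M\tau/h)}\quad(\tau\ge32h).$$

*(2) Let $a\in[0,\infty)\setminus\{1,2,\dots\}$. Along any sequence of parameters with $\tau/h\to\infty$,*

$$\frac{\ln(N/h)}{\ln(\tau/h)}\to a\ \Longrightarrow\ \Gamma_M\to\lfloor a\rfloor+1,\qquad\frac{\ln(N/h)}{\ln(M\tau/h)}\to a\ \Longrightarrow\ \Gamma_M^{\rm loc}\to\lfloor a\rfloor+1.$$

*These statements remain true if only self-triggered schemes are allowed. Those for $\Gamma_M$ remain true for identical subsystems and $p=1$.*

*Proof.* Write $\Gamma$ for either gain and $Q=R\tau/h$, with the corresponding $R$. The network $x^i(t+1)=w^i(t)$, with all sets equal to $[-1,1]$ and $\Psi=0$, has recovery time $2h$. Both of its margins equal one, so $\Gamma\ge1$.

For (1), the upper bounds for $\tau\ge32h$ follow from Theorem 4.3(2) with $\varepsilon=1/4$, because $\ln(Q/24)\asymp\ln Q$ for $Q\ge32$. For $2h\le\tau<32h$, use Theorem 4.3(1).

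For the lower bounds, take $\eta=1$ and $\kappa=\lfloor\ln(N/h)/(6\ln Q)\rfloor$. If $\kappa<2$, then $\Gamma\ge1$ suffices. Otherwise $N_\kappa\le hQ^{6\kappa}\le N$, and Theorem 4.4 gives $\Gamma\ge\kappa/2$.

For (2), put $\kappa=\lfloor a\rfloor+1$. For fixed $\varepsilon$, the ceiling in Theorem 4.3(2) eventually equals $\kappa$. Hence $\limsup\Gamma\le e^{8\varepsilon}\kappa$. If $\kappa\ge2$, then $\kappa-1<a$, so $N_\kappa\le N$ eventually for each fixed $\eta$. Hence $\liminf\Gamma\ge\kappa/(1+\eta)$, which also holds for $\kappa=1$. Let $\varepsilon,\eta\to0$.

All the lower bounds used self-triggered schemes, identical subsystems and at most one global constraint. $\square$

**Remark 4.6 (Prediction horizon).** For $R=1$, suppose the states of a given scheme stay in a compact convex set $S\subseteq\mathcal X$ containing the origin. Add $x(t)\in S$ to the window problem. The proofs are unchanged, and recovery is needed only from $S-S$.

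For example, let $\mathcal Y$ be symmetric, and consider a tube MPC scheme whose nominal problem of horizon $N_p$ is feasible at every closed-loop state. Suppose its terminal set is compact, convex, symmetric and invariant under an admissible linear feedback that halves it in $N_f$ steps. Take for $S$ the states that can be steered admissibly into that set in $N_p$ steps. Then $S-S=2S$, and Theorem 4.3 bounds the disturbance tolerated by this scheme with $N=4(N_p+N_f+h)$.

## 5. Examples

**Saving of samples.** Take $h=2$, $\eta=1$ and any $\tau\ge2$ in Section 3.2. Algorithm 2 tolerates $\rho=1$ with one sample per $\tau$ steps on average. By Theorem 4.4, an open-loop timetable tolerating the same disturbance needs upper density at least $1-2/\kappa$. So there are networks on which self-triggering samples arbitrarily rarely, while every timetable needs density arbitrarily close to one.

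**Local feedback.** The statements about $\Gamma_M$ in Theorem 4.5(1) and (2) also hold in local-feedback mode, for $M\ge2$, with unrestricted subsystems and $p$. The upper bounds are in Theorem 4.3.

For the lower bounds, remove $b$ and give the delay lines of Section 3.2, with their box constraints, to two subsystems. The first is driven only by $w$ and the second only by $u$. Couple them by

$$\sum_r\alpha_r|x^1_{r,r}+x^2_{r,r}|\le1+\eta,$$

which has the form (3). Let any further subsystems satisfy $x^+=0$. Local feedback tells the second subsystem nothing, and the input of the first has no effect. The proofs of Lemma 3.2 and Theorem 4.4 therefore apply to $x^1+x^2$, with the same $N_\kappa$.

**Equal rates.** Some slack between $\tau$ and $h$ is necessary. Take one subsystem in open-loop mode, without $b$, with $d=h-1$ and lags $h,2h,\dots,(h+1)h$. Give each lag weight $1/(h+1)$, and impose $\ell\le2/(h+1)$ besides the box constraints. Zero input shows that $N=h(h+1)^2$ is a recovery time.

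With period $h+1$, exactly two residues are uncovered, and the lags occupy distinct residues. Hence $\rho=1$ is tolerated. With period $h$ and $s\equiv0\pmod h$, every time $s-r$ is uncovered, so $\rho_{\rm per}(h)\le2/(h+1)$.

The ratio is thus at least $(h+1)/2\ge N^{1/3}/2$ for $\tau=h$ and for $\tau=h+1$. No logarithmic bound holds at equal rates, and the prefactor in Theorem 4.3(1) must diverge as $\tau/h\to1$.

## 6. Conclusions

For $\tau\ge2h$, the largest gain of a common triggered clock over periodic sampling has been determined up to absolute constants. Its limit as $\tau/h\to\infty$ has been determined exactly away from the jumps. The gain is unbounded but logarithmic in the recovery time, and self-triggering already attains it. A global constraint preserves it in networks of every size. For identical subsystems with local constraints only and open-loop inputs between samples, each unit of gain needs a recovery time longer by a further factor $M$.

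The results concern constraint satisfaction and worst-case sampling rates. They do not limit savings under typical disturbances. The extremal networks have large state dimension, and the window problem has exponential size. The largest gain in a fixed dimension, and the gain with individual clocks, are not determined here.

## Appendix A. The proof of Lemma 2.4

Consider all choices of a deterministic $x(0)$ and of $\mathcal F_u^i(t)$-measurable inputs on $\Omega$, with disturbance $\omega/\gamma$. Their families of trajectories $(\mathbf y(\omega))_{\omega\in\Omega}$ form an affine space.

This space misses the compact convex set $(\mathcal Y^{Th})^\Omega$. Otherwise, write each $\gamma w^i(t)$ as the mean of a random vertex, independently over $(i,t)$, and apply the mean inputs. This respects the information pattern. By linearity and convexity it would solve $\mathbb P_T(\gamma)$.

Strict separation and scaling give functionals $\Lambda(\omega)$ with

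$$\sum_\omega\langle\Lambda(\omega),\mathbf y(\omega)\rangle>1\ge\sum_\omega\max_{\mathbf y\in\mathcal Y^{Th}}\langle\Lambda(\omega),\mathbf y\rangle$$

throughout the affine space. The scaling is possible because $0\in\mathcal Y$. The left side is bounded below on an affine space, so it is constant there.

For any probability with full support, put $\lambda(\omega)=\Lambda(\omega)/\Pr(\omega)$. The right inequality and this constancy give (5). Taking $x(0)=0$ and $u=0$ gives

$$\gamma<\sum_{i,t}\mathbb E\langle\lambda_w^i(t),\omega^i(t)\rangle\le\sum_j\mathbb E|\pi_j|_*=J.$$

It remains to choose the probability. For a node $n$ of depth $j$,

$$z(n):=\Pr(n)v(n)=\sum_{i}\sum_{t\text{ in block }j}\ \sum_{a}\ \max_{w\in\mathcal W^i}\Big\langle\sum_{\substack{\omega\text{ extends }n\\ \omega^i(t)=a}}\Lambda_w^i(t)(\omega),\,w\Big\rangle,$$

where $a$ runs over the vertices of $\mathcal W^i$. So neither $z(n)$ nor $J=\sum_nz(n)$ depends on the probability.

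With probability $1/2$, draw $\omega$ uniformly. Otherwise, draw a node $n$ with probability $z(n)/J$ and extend it uniformly. This law has full support and satisfies $\Pr(n)\ge z(n)/(2J)$. Hence $v(n)\le2J$. $\square$

## Appendix B. The proof of Lemma 4.2

Identify $\Pi_\nu$ with a Poisson process of rate $\nu$ on $[0,T)$. Split it into independent parts $\Pi'$ on $[0,L)$ and $\Pi''$ on $[L,T)$.

**(1)** Assume $s=f(L)>0$. Put $\mu=2/(1-\theta)^2$ and $\nu=\mu/L$. Generate $\Pi'$ by thinning a process of rate $2\nu$ with fair coins. Condition on that process, which has $n$ points, and on $\Pi''$.

Attach independent vectors $\xi$ to all these points. Regard them as elements of the space of random vectors with norm $\mathbb E|\cdot|_*$, modulo elements of norm zero. The $n$ vectors attached to $[0,L)$ have norm at least $s$.

The coin outcomes with $F(\Pi_\nu)<s/2$ give subset sums pairwise at distance less than $s$. By Lemma 2.5, their probability is at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le(n+1)^{-1/2}$. Since $n$ is Poisson with mean $2\mu$, one has $\mathbb E(n+1)^{-1}\le1/(2\mu)$. Therefore

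$$\Pr\big(F(\Pi_\nu)<s/2\big)\le(2\mu)^{-1/2}=\frac{1-\theta}2.$$

Apply (11) with $\sigma=s/2$:

$$\frac s2\cdot\frac{1+\theta}2\le\frac{2\mu}L+\frac{\theta s}2.$$

This gives $sL\le16/(1-\theta)^3$.

**(2)** Put

$$\nu=\varepsilon/L,\qquad s=f(\delta L),\qquad\sigma=s+R\nu/\varepsilon,\qquad m=\mathbb E\min(F(\Pi_\nu),\sigma).$$

First bound $m$ from below by comparing an independent sum with its rare large terms, in the spirit of Johnson and Schechtman (1989). Write $G=\min(F,\sigma)$ and $m''=\mathbb EG(\Pi'')$. For a point $z\in[0,L)$, the triangle inequality gives

$$G(\Pi''\cup\{z\})\ge\min(f(z),\sigma)-G(\Pi'').$$

Keep only the events that $\Pi'$ has no point or exactly one point. Since $\varepsilon\le1$ and $f$ is nonincreasing,

$$m\ge e^{-\varepsilon}\Big(m''+\nu\int_0^L\min(f,\sigma)-\varepsilon m''\Big)\ge e^{-\varepsilon}\Big(\frac{6\theta s}R+\nu\int_{\delta L}^Lf\Big).\tag{B1}$$

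For the upper bound, use $\min(\sum_ia_i,1)\ge1-\prod_i(1-a_i)$ for $a_i\in[0,1]$. Independence and (10) give

$$1-e^{-Rm/\sigma}\le1-(1-m/\sigma)^R\le\frac{R\nu}\sigma+2\theta\le2\varepsilon.$$

Since $-\ln(1-a)\le a/(1-a)$ for $0\le a<1$, and $2\theta\le\varepsilon^2$,

$$m\le\frac{\nu+2\theta\sigma/R}{1-2\varepsilon}\le\frac{(1+\varepsilon)\nu+2\theta s/R}{1-2\varepsilon}.\tag{B2}$$

For $\varepsilon\le1/4$, one has $6e^{-\varepsilon}\ge4\ge2/(1-2\varepsilon)$. The terms containing $s$ can therefore be dropped when (B1) and (B2) are compared. This leaves

$$\int_{\delta L}^Lf\le\frac{e^\varepsilon(1+\varepsilon)}{1-2\varepsilon}\le e^{5\varepsilon}.\qquad\square$$
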